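\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\FF}{\mathbb{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Del}{\operatorname{Del}}
\newcommand{\spn}[1]{\langle #1\rangle}

\begin{document}

\title{Ternary Codes Serve Every Client in the Plane\\ from the Nearest $k+O(\log k)$ Caches}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A file of $k\geq2$ symbols is to be stored in caches at arbitrary known positions in the Euclidean plane, one symbol per cache. We prove that over every finite field with $q\geq3$ elements there is a linear allocation under which every client, at any location, recovers the file from its $k+O(\log_q k)$ nearest caches. The implied constant is absolute. Hence the lower bound of $k$ caches is attained asymptotically over one fixed field, for all placements and all clients. Random linear coding has no such guarantee, and the known approach through colorings needs a growing field to reach $k+o(k)$. The condition $q\geq3$ is sharp: a theorem of Dam\'asdi and P\'alv\"olgyi implies that binary allocations, linear or not, admit no bound that is independent of the placement. Our main tool is a new structure theorem for the subsets that disks cut from a planar point set.
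\end{abstract}

\section{Introduction}

Suppose that a file of $k$ symbols is spread over caches in the plane, each of which has room for one symbol. A client reads caches in order of increasing distance until it can decode, and it cannot stop before the $k$-th. The operator knows where the caches are, but not where clients will appear. We ask how close to $k$ the operator can keep \emph{every} client, and how large an alphabet this takes.

A file of two symbols, $x_1$ and $x_2$, shows that the question is a geometric one. Over $\FF_3$, any two of
\[
x_1,\quad x_2,\quad x_1+x_2,\quad x_1-x_2
\]
determine the file. For caches in general position, the two nearest caches of a client are adjacent in the Delaunay graph, which is planar. By the four color theorem~\cite{AH}, the four combinations can be distributed so that every client decodes from its two nearest caches.

Over $\FF_2$ there are only three nonzero combinations, and the loss of the fourth cannot be repaired by reading a few more caches. Dam\'asdi and P\'alv\"olgyi~\cite{DP} constructed, for every $m$, a point set in which each three-coloring leaves a monochromatic disk with $m$ points. The client at the center of this disk reads the same combination $m$ times.

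For longer files the ternary construction has no direct analogue. If $k\geq3$, a set of vectors in $\FF_3^k$ of which any $k$ are independent has at most $k+1$ elements, far too few to serve as colors. We prove that the threshold nevertheless stays between $q=2$ and $q=3$ for every $k\geq2$, and that above the threshold almost nothing is lost. For each placement and each prime power $q\geq3$ there is a linear allocation in which every disk with $k+O(\log_q k)$ caches determines the file. The number of caches, their density and their spacing do not enter the bound.

The model is that of Altman, Avrachenkov and Goseling~\cite{AAG}. They compare uncoded storage with random linear coding, with caches filled independently, in terms of the expected cost of one client. Their benchmark is the cost of reading the $k$ nearest caches. Random linear coding is close to this benchmark for a typical client, but in a large network it leaves some clients arbitrarily far from it. Our guarantee holds for all clients simultaneously.

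The closest earlier results come from two directions. Naor and Roth~\cite{NR} store a file in a graph so that each node decodes from its neighborhood. Their scheme is asymptotically optimal when $k$ is large compared with the logarithm of the maximum degree. Degree bounds of this kind are not available in the plane, where one cache can be among the $k$ nearest in arbitrarily many different combinations. Theorem~\ref{th:binary} shows that this is a real obstruction.

The second direction uses colorings. Gonen, Haviv, Langberg and Sprintson~\cite{GHLS} study the alphabet size of codes with prescribed decoding sets, and bound it by combining a strong coloring with an MDS code. For disks, Aloupis et al.~\cite{ACCLS} give such a coloring with $O(k)$ colors. Together these results give decoding from exactly $k$ caches over a field of size $O(k)$. Over a fixed field the same method has an overhead linear in $k$; see Proposition~\ref{prop:color}. To our knowledge, no placement-independent bound of the form $k+o(k)$ was known over any fixed field.

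Uncoded allocation amounts to polychromatic coloring with respect to disks, which Pach, Tardos and T\'oth~\cite{PTT} showed to be impossible in general. See~\cite{survey} for a recent survey. Conditions under which uncoded storage is latency optimal in a finite network are studied in~\cite{AKC,PC}.

Section~\ref{sec:model} fixes the model and Section~\ref{sec:results} states the results. Section~\ref{sec:evaluation} compares them with earlier strategies, and Section~\ref{sec:discussion} lists what remains open. The two long proofs are in the appendices.

\section{Model and problem statement}\label{sec:model}

\subsection{System}
A \emph{placement} is a set $P\subset\mathbb{R}^2$ with finitely many points in each bounded region. Its points are the caches. The file is a word $M\in\Sigma^k$, where $|\Sigma|=q\geq2$ and $k\geq2$. Distances are Euclidean and disks are closed.

A \emph{trace} on a set $Q$ is the intersection of $Q$ with a disk. The caches within a given distance of a client form a trace on $P$. A set is in \emph{general position} if no three of its points are collinear and no four lie on a circle.

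\subsection{Strategies}
An \emph{allocation} gives each cache $p$ a function $f_p:\Sigma^k\to\Sigma$, and the cache stores $f_p(M)$. The allocation may depend on $P$. A set $X$ of caches \emph{determines the file} if $M\mapsto(f_p(M))_{p\in X}$ is injective.

An allocation is \emph{uncoded} if each $f_p$ returns one coordinate of $M$. It is \emph{linear} if $\Sigma=\FF_q$ and $f_p(M)=v_p\cdot M$ for vectors $v_p\in\FF_q^k$. In that case $\spn{X}$ denotes the span of $\{v_p:p\in X\}$, and
\[
\rho(X)=k-\dim\spn{X}
\]
is the \emph{deficit} of $X$. Thus $X$ determines the file exactly when $\rho(X)=0$.

\subsection{Performance measures}
Let $m_q(k)$ be the least $m$ such that every placement has an allocation in which every disk with at least $m$ caches determines the file. Put $m_q(k)=\infty$ if there is no such $m$. Counting gives $m_q(k)\geq k$.

We also use the cost measures of~\cite{AAG}. Let $D(1)\leq D(2)\leq\cdots$ be the distances from a client to the caches. Under a linear allocation the client goes through the caches in this order, and downloads from those that enlarge the span. If these are at distances $\delta_1\leq\dots\leq\delta_k$, it pays $G(\delta_1,\dots,\delta_k)$, where $G$ is nondecreasing in each argument.

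\section{Results}\label{sec:results}

\subsection{Fields with at least three elements}
Our main result bounds the number of redundant caches that any client meets before it can decode.

\begin{theorem}\label{th:main}
There is an absolute constant $C$ with the following property. Let $q\geq3$ be a prime power, let $k\geq2$, and put $c=\lfloor C\log_q k\rfloor$. Every placement $P$ has a linear allocation over $\FF_q$ such that
\begin{equation}\label{eq:main}
\dim\spn{E}\geq\min\{k,\,|E|-c\}
\end{equation}
for every trace $E$ on $P$. In particular,
\[
k\leq m_q(k)\leq k+C\log_q k .
\]
\end{theorem}

Appendix~\ref{app:main} contains the proof. It does not use the four color theorem. Since~\eqref{eq:main} holds at every radius, one allocation serves all cost measures.

\begin{corollary}\label{cor:cost}
In the setting of Theorem~\ref{th:main}, let $P$ have at least $k+c$ caches. Then every client has $D(i)\leq\delta_i\leq D(i+c)$ for $i=1,\dots,k$. Its cost therefore lies between $G(D(1),\dots,D(k))$ and $G(D(1+c),\dots,D(k+c))$.
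\end{corollary}
\begin{IEEEproof}
The disk of radius $D(i+c)$ about the client contains at least $i+c$ caches, so their span has dimension at least $i$. The lower bound holds because dimension $i$ requires $i$ caches.
\end{IEEEproof}

For instance, a client with at least $k+c$ caches within its connection range never has a cache miss. This applies to almost every realization of a homogeneous Poisson process, for all client locations at once.

\subsection{Binary and uncoded allocations}
The converse follows quickly from~\cite[Theorem~1]{DP}. That theorem provides, for every $m$, a finite planar set $P_m$ such that each three-coloring of $P_m$ has a monochromatic trace with exactly $m$ points.

\begin{theorem}\label{th:binary}
Let $k\geq2$ and $m\geq1$. Under every allocation on $P_m$ with $q=2$, linear or not, some disk with $m$ caches does not determine the file. The same holds for every uncoded allocation, for any $q$.
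\end{theorem}
\begin{IEEEproof}
Let $q=2$ and fix three distinct files. Each cache stores the same bit for at least two of them. Color the cache by such a pair, which uses three colors. The caches of a monochromatic trace cannot distinguish the two files of their pair.

For an uncoded allocation, color a cache according to whether it stores the first coordinate. A monochromatic trace misses either the first coordinate or the second. This part already follows from~\cite{PTT}.
\end{IEEEproof}

\begin{corollary}
For integers $k,q\geq2$, the number $m_q(k)$ is finite if and only if $q\geq3$.
\end{corollary}
\begin{IEEEproof}
For $q\geq3$, rewrite the file as $\lceil k\log_3q\rceil$ ternary symbols and apply Theorem~\ref{th:main}, using three letters of $\Sigma$. For $q=2$ apply Theorem~\ref{th:binary}.
\end{IEEEproof}

\subsection{Levels in a planar point set}
Theorem~\ref{th:main} rests on the following geometric statement. A \emph{chain} is a family of sets that is totally ordered by inclusion.

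\begin{theorem}\label{th:levels}
There is an absolute constant $b$ with the following property. Let $P$ be finite and in general position, let $m\geq2$, and let $\cE$ be the family of traces on $P$ with at most $m$ points. There are a level function $h:P\to\{0,1,2,\dots\}$ and a partition of each level into clusters such that:
\begin{enumerate}
\item[(i)] Each $p$ shares a member of $\cE$ with at most $m^b$ other points of level at least $h(p)$.
\item[(ii)] For each $p$, the family of sets
\[
\{a\in E: h(a)\geq h(p)+2\},\qquad p\in E\in\cE,
\]
is a union of at most two chains.
\item[(iii)] Each cluster has at most $m^b$ points, and each $E\in\cE$ meets at most four clusters of each level.
\end{enumerate}
\end{theorem}

Appendix~\ref{app:levels} contains the proof. The statement is modeled on Koebe's circle packings, whose radii were used to order planar graphs in~\cite{NPW}. In a packing, a circle touches few circles of comparable or larger size, and at most two that are much larger. It is also a higher-order relative of the decomposition of a planar graph into two forests and a graph of bounded degree~\cite{Gon}. Neither result is used in the proof.

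Theorem~\ref{th:levels} explains the threshold. We choose the vectors from the top level downwards. By (ii), a cache can enlarge every incomplete span that it inherits from two or more levels above by avoiding just two hyperplanes. This leaves at least a fraction $(1-1/q)^2$ of all vectors. That fraction exceeds the fraction $1/q$ in a hyperplane exactly when $q\geq3$. By (i) and (iii), the remaining constraints come in groups of polynomial size, and the freedom that is left suffices to handle them by averaging.

\section{Evaluation}\label{sec:evaluation}

We compare Theorem~\ref{th:main} analytically with the two standard strategies.

Suppose first that the functions $f_p$ are independent and identically distributed, as in random linear coding. Fix $q$, $k$ and $m$, and put $n$ caches on a line. There are finitely many possible functions. Hence, with probability tending to one as $n\to\infty$, some $m$ consecutive caches receive the same one. These caches form a trace and do not determine the file. No strategy of this type has a guarantee that is independent of the size of the network.

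Next consider the coloring method. A \emph{color-based allocation with parameter $m$} has two ingredients. One is a coloring of the caches with $n$ colors in which no trace of size at most $m$ repeats a color. The other is a linear code of length $n$ and dimension $k$ in which any $m$ coordinates determine the file. A cache of color $i$ stores coordinate $i$.

\begin{proposition}\label{prop:color}
If $2m-1$ caches on a circle have a color-based allocation over $\FF_q$ with parameter $m$, then $m\geq\frac{q}{q-1}(k-1)$.
\end{proposition}
\begin{IEEEproof}
Any two of the caches lie on an arc with at most $m$ caches, and arcs are traces. So $n\geq2m-1$, and the minimum distance $d$ of the code satisfies $d\geq n-m+1\geq m$. The Griesmer bound~\cite{Gri}, $n\geq\sum_{i=0}^{k-1}\lceil d/q^i\rceil$, gives $n\geq d+d/q+k-2$. Thus $m\geq n-d+1\geq k-1+m/q$.
\end{IEEEproof}

Over $\FF_3$ the coloring method therefore needs at least $\frac32(k-1)$ caches, against $k+O(\log k)$ in Theorem~\ref{th:main}. To match that bound it would need a field of size $\Omega(k/\log k)$.

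\section{Discussion}\label{sec:discussion}

We have determined the alphabets for which a placement-independent guarantee exists, and shown that $m_q(k)/k\to1$ for each prime power $q\geq3$. The constant $C$ from our proof is large, so the result is an asymptotic one. The allocation also depends on the positions of all caches, and we have not treated cache failures.

We do not know whether the logarithmic term is necessary. The four color theorem gives $m_3(2)=2$, and we have no lower bound better than $k$ for any $q\geq3$. A single field with $m_q(k)=k$ for all $k$ would be an analogue of the planar map coloring theorems in every rank. Another question is whether Theorem~\ref{th:main} extends to caches with individual transmission ranges, where the caches that reach a client need not form a trace.

\appendices

\section{Proof of Theorem~\ref{th:levels}}\label{app:levels}

Let $Q$ be finite and in general position. A trace on $Q$ restricts to a trace on any subset of $Q$. Let $\Del(Q)$ be the Delaunay graph, whose edges are the two-point traces on $Q$. We use three standard facts; see~\cite{Mat} for background.

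\begin{enumerate}
\item[(F1)] A trace with more than $m$ points contains a trace with exactly $m$ points.
\item[(F2)] There are at most $(|Q|+1)^3$ traces on $Q$.
\item[(F3)] The graph $\Del(Q)$ is planar, and each nonempty trace induces a connected subgraph of it.
\end{enumerate}

For (F1), enlarge the disk slightly, move its center so that all distances differ, and shrink it. Fact (F2) is the Sauer--Shelah bound for VC-dimension three.

For the connectivity in (F3), split a trace into two nonempty parts. Take a minimal subtrace $E$ that contains points $a$ and $a'$ of different parts, and shrink its disk inside itself until $a$ and $a'$ are on the boundary. The boundary carries at most three points of $Q$, so small perturbations show that $E\setminus\{a\}$ and $E\setminus\{a'\}$ are traces. If $E$ had a third point, one of these would still meet both parts. Hence $E$ is an edge between the parts.

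The first lemma is a standard application of the sampling method of Clarkson and Shor~\cite{CS}.

\begin{lemma}\label{lem:pairs}
For $s\geq2$, at most $9s|Q|$ pairs of points of $Q$ lie in a common trace on $Q$ of size at most $s$.
\end{lemma}
\begin{IEEEproof}
Keep each point independently with probability $1/s$. Each such pair becomes a Delaunay edge of the sample with probability at least $s^{-2}(1-1/s)^{s-2}\geq1/(es^2)$. By planarity the expected number of edges is at most $3|Q|/s$. So there are at most $3es|Q|\leq9s|Q|$ pairs.
\end{IEEEproof}

The next lemma is the source of the two chains. Two sets are \emph{incomparable} if neither contains the other.

\begin{lemma}\label{lem:three}
Let $B\subseteq P$, let $p_1,p_2,p_3\in P\setminus B$ be distinct, and let $T_1,T_2,T_3\subseteq B$ be pairwise incomparable. Then the nine sets $T_i\cup\{p_j\}$ are not all traces on $B\cup\{p_1,p_2,p_3\}$.
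\end{lemma}
\begin{IEEEproof}
Suppose that disks $D_{ij}$ cut out these sets. Let $\gamma$ be the circle through $p_1,p_2,p_3$. No point of $B$ lies on $\gamma$, and each $T_i$ is nonempty.

We claim that each $T_i$ lies on one side of $\gamma$. Otherwise a segment between two of its points meets $\gamma$ in a point $z$. By convexity $z$ lies in $D_{i1}$, $D_{i2}$ and $D_{i3}$, so it is none of the $p_j$. Say that $z$ lies on the arc between $p_1$ and $p_2$ that avoids $p_3$. The connected set $D_{i3}\cap\gamma$ contains $z$ and $p_3$. It therefore contains $p_1$ or $p_2$, which is a contradiction.

We may thus assume that $T_1$ and $T_2$ lie on the same side of $\gamma$. Pick $a\in T_1\setminus T_2$ and $a'\in T_2\setminus T_1$. The functions $f(x)=t_0+t_1x_1+t_2x_2+t_3|x|^2$ form a space of dimension four. So there are real coefficients, not all zero, such that
\begin{equation}\label{eq:radon}
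\alpha f(a)+\alpha'f(a')+\sum_{j=1}^3\beta_jf(p_j)=0
\end{equation}
for all these $f$. Since the $p_j$ are not collinear, $(\alpha,\alpha')\neq(0,0)$. Taking for $f$ the equation of $\gamma$ now shows that $\alpha\alpha'<0$.

After changing all signs if necessary, at most one $\beta_j$ is positive. After exchanging the roles of $T_1$ and $T_2$ if necessary, $\alpha>0>\alpha'$. Some disk contains, among the five points, exactly those with a positive coefficient. Indeed, take $D_{1j}$ if $\beta_j>0$, and a small disk about $a$ if no $\beta_j$ is positive. Enlarge this disk slightly, and let $o$ and $r$ be its center and radius. For $f(x)=r^2-|x-o|^2$, every term in~\eqref{eq:radon} is nonnegative and the first is positive. This is a contradiction.
\end{IEEEproof}

For $B\subseteq P$, call $p\in P\setminus B$ \emph{exceptional for $B$} if the family $\{E\cap B:p\in E\in\cE\}$ has three pairwise incomparable members. If $p$ is not exceptional, this family is a union of at most two chains, by Dilworth's theorem.

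\begin{lemma}\label{lem:exceptional}
At most $\kappa|B|$ points are exceptional for $B$, where $\kappa=12m(50m+1)^9$.
\end{lemma}
\begin{IEEEproof}
For each exceptional $p$, fix $E_1(p),E_2(p),E_3(p)\in\cE$ containing $p$ such that the sets $T_i(p)=E_i(p)\cap B$ are pairwise incomparable. Let $U(p)=T_1(p)\cup T_2(p)\cup T_3(p)$.

Join $p$ to every other exceptional point in $E_1(p)\cup E_2(p)\cup E_3(p)$. The resulting graph has average degree at most $6m-6$. It therefore has an independent set $X$ that contains at least a fraction $1/(6m)$ of the exceptional points. Note that $E_i(p)\cap X=\{p\}$ for $p\in X$.

Let $J$ be the graph on $B$ in which two points are adjacent if both lie in $U(p)$ for some $p\in X$. Fix one such $p$ as the witness of each edge. We claim that each nonempty $B'\subseteq B$ spans fewer than $25m|B'|$ edges of $J$.

To prove this, form $R\subseteq B'$ by keeping each point independently with probability $\theta=1/(3m)$. Say that an edge $aa'$ of $J[B']$ with witness $p$ \emph{survives} if $U(p)\cap R=\{a,a'\}$. This has probability at least $\theta^2(1-\theta)^{3m-2}\geq\theta^2/e$. If the edge survives, then $\{p,a,a'\}$ is a union of three traces on $R\cup X$, each containing $p$. By (F3), $\Del(R\cup X)$ contains the edge $aa'$ or the path $a,p,a'$. Distinct surviving edges have distinct witnesses. So the surviving edges form a graph on $R$ with a planar subdivision, and there are at most $3|R|$ of them. Taking expectations, $J[B']$ has at most $3e|B'|/\theta<25m|B'|$ edges, as claimed.

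By repeatedly removing a vertex of minimum degree, we can order $B$ so that each point has fewer than $50m$ earlier neighbors in $J$. Let $Z_a$ consist of $a$ and its earlier neighbors. For $p\in X$ the set $U(p)$ is a nonempty clique of $J$, so it lies in $Z_a$, where $a$ is its last point. The three sets $T_i(p)$ are then traces on $Z_a$. By (F2), the triple $(T_1(p),T_2(p),T_3(p))$ takes at most $(50m+1)^9|B|$ values.

By Lemma~\ref{lem:three}, no three points of $X$ have the same triple. Hence $|X|\leq2(50m+1)^9|B|$, and the lemma follows.
\end{IEEEproof}

\subsection{Levels}
Let $H$ be the graph on $P$ in which two points are adjacent if they lie in a common member of $\cE$. Put $\Delta=18m(\kappa+1)$.

We remove the points of $P$ one at a time and build a directed graph. Let $Q\neq\emptyset$ be the set of remaining points, and let $B$ be the set of points with degree more than $\Delta$ in $H[Q]$. By Lemma~\ref{lem:pairs} the degrees in $H[Q]$ sum to at most $18m|Q|$, so $(\kappa+1)|B|<|Q|$. By Lemma~\ref{lem:exceptional}, some $p\in Q\setminus B$ is not exceptional for $B$. Choose such a $p$ and record $B(p)=B$. For each neighbor $a$ of $p$ in $H[Q]$, draw an arc $p\to a$. If $a\notin B$, also draw $a\to p$. Then remove $p$ from $Q$.

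Every edge of $H$ receives at least one arc. An arc leaving a point $x$ is drawn only at a stage when $x$ has degree at most $\Delta$ in $H[Q]$, and it ends at a neighbor of $x$ in $Q$. Since $Q$ only shrinks, all these arcs end at neighbors that $x$ had at the first such stage. So all out-degrees are at most $\Delta$.

The role of the radii in a circle packing is played by the Katz index~\cite{Katz} of this directed graph. Let $\Lambda=2\Delta$, let $W_n(a)$ be the number of directed walks with $n$ arcs that end at $a$, and define
\[
w(a)=\sum_{n\geq0}\Lambda^{-n}W_n(a),\qquad h(a)=\lfloor\log_\Lambda w(a)\rfloor .
\]
The series converges because $W_n(a)\leq|P|\Delta^n$, and
\begin{equation}\label{eq:katz}
w(a)=1+\frac1\Lambda\sum_{p\to a}w(p).
\end{equation}
In particular $h\geq0$, and
\begin{equation}\label{eq:arc}
x\to y\quad\text{implies}\quad h(y)\geq h(x)-1 .
\end{equation}

If $h(p)\geq h(a)$, then $w(p)>w(a)/\Lambda$. By~\eqref{eq:katz}, fewer than $\Lambda^2$ such points $p$ send an arc to $a$. Adding the out-neighbors of $a$, we find that $a$ has at most
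\[
d=5\Delta^2
\]
neighbors in $H$ of level at least $h(a)$. As $d$ is a fixed polynomial in $m$, this proves (i) for a suitable $b$.

For (ii), let $a$ be a neighbor of $p$ in $H$ with $h(a)\geq h(p)+2$. By~\eqref{eq:arc} there is no arc $a\to p$. Therefore $a$ was still present when $p$ was removed, and $a\in B(p)$. So the sets in (ii) arise from the sets $E\cap B(p)$ by intersecting with the fixed set $\{a:h(a)\geq h(p)+2\}$. The sets $E\cap B(p)$, with $p\in E\in\cE$, form at most two chains, and intersection with a fixed set preserves inclusion. This proves (ii).

\subsection{Clusters}
We combine breadth-first layers with tree-partitions, following an idea of Alon, Ding, Oporowski and Vertigan~\cite{ADOV}. Two published results are needed.
\begin{itemize}
\item A planar graph of radius $r$ has treewidth at most $3r+1$~\cite{RS}.
\item A graph with treewidth less than $t$ and maximum degree at most $d$, where $t,d\geq1$, has a partition into parts of size at most $9td$ whose quotient graph is a forest~\cite[Theorem~1]{Wood}. A clique meets at most two of these parts.
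\end{itemize}

Let $A$ be a nonempty level. Divide the connected graph $\Del(A)$ into layers by graph distance from a root, and group the layers into slabs of $m$ consecutive layers. For $E\in\cE$, the set $E\cap A$ is empty or connected in $\Del(A)$, and it has at most $m$ points. So it meets at most two slabs.

Fix a slab $S$, and let $S^+$ be its union with the adjacent slabs. Contract the layers before $S^+$, if any, to one vertex, and delete those after it. The result is planar with radius at most $3m$. Hence $\Del(A)[S^+]$ has a tree decomposition with bags of size at most $9m+2$.

For $p\in S$, let $R(p)$ consist of $p$ and its neighbors in $H[A]$. This is the union of the sets $E\cap A$ with $p\in E\in\cE$. It is therefore connected in $\Del(A)$ and contained in $S^+$. Replace each bag $W$ by
\[
\{p\in S:R(p)\cap W\neq\emptyset\}.
\]
The new bags containing $p$ form a subtree, because $R(p)$ is connected. If $pp'$ is an edge of $H[S]$, any old bag containing $p$ becomes a bag containing both $p$ and $p'$. So we have a tree decomposition of $H[S]$.

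The graph $H[A]$ has maximum degree at most $d$, so the new bags have size at most $(9m+2)(d+1)$. Hence $S$ has a partition into parts of size at most $9(9m+2)(d+1)d$, such that each clique of $H[S]$ meets at most two parts. Take these parts, over all slabs and levels, as the clusters. Each $E\in\cE$ is a clique of $H$, so it meets at most four clusters of each level. Enlarging $b$ if necessary, we obtain (iii). This completes the proof of Theorem~\ref{th:levels}.

\section{Proof of Theorem~\ref{th:main}}\label{app:main}

It suffices to treat finite $P$. For an infinite placement, take an allocation for the caches within distance $n$ of the origin, for each $n$. Since $\FF_q^k$ is finite, there is a subsequence along which every $v_p$ is eventually constant. The limit satisfies~\eqref{eq:main}, because disks are bounded.

We may also assume general position. Each trace is cut out by a disk with no cache on its boundary, so it remains a trace after a small perturbation of $P$.

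Put $m=k+c$; the constant $C$ is chosen at the end. Take $\cE$, the levels and the clusters from Theorem~\ref{th:levels}. We first need an order within each level.

\begin{lemma}\label{lem:order}
Every $A\subseteq P$ has an order with the following property. For each $p\in A$ and $s\geq1$, at most $13^3\cdot512^s$ traces on $\{a\in A:a\leq p\}$ contain $p$ and have exactly $s+1$ points.
\end{lemma}
\begin{IEEEproof}
For $t\geq2$, let $d_t(p)$ be the number of other points that share with $p$ a trace on $A$ of size at most $t$. By Lemma~\ref{lem:pairs},
\[
\sum_{p\in A}\sum_{t\geq2}\frac{d_t(p)}{t^3}\leq18|A|\sum_{t\geq2}\frac1{t^2}\leq12|A| .
\]
So some $p$ has $d_t(p)\leq12t^3$ for all $t$. Put this point last, and order the others by induction. A trace of size $s+1$ containing $p$ is determined by its restriction to the $d_{s+1}(p)$ points just counted. By (F2), the number of these traces is at most $(12(s+1)^3+1)^3\leq13^3\cdot512^s$.
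\end{IEEEproof}

Order $P$ by decreasing level, and each level as in Lemma~\ref{lem:order}. The vectors are chosen in this order. For a set $E$, write $E_{<p}$ for its points before $p$. For $p\in E$, put $E_{\leq p}=E_{<p}\cup\{p\}$.

\subsection{Admissible vectors}
Suppose that the vectors before $p$ have been chosen. For each $E\in\cE$ containing $p$, consider
\begin{align*}
T&=\{a\in E:h(a)\geq h(p)+2\},\\
Y&=\{a\in E_{<p}:h(a)=h(p)\}.
\end{align*}
The points of level $h(p)+1$ belong to neither set. Call the subspace $\spn{T\cup Y}$ \emph{forbidden} for $p$ if
\begin{equation}\label{eq:forbidden}
\rho(T\cup Y)>17|Y| .
\end{equation}
A vector is \emph{admissible} for $p$ if it lies in no forbidden subspace.

\begin{lemma}\label{lem:admissible}
At least a fraction $2/5$ of $\FF_q^k$ is admissible for $p$. A uniformly random admissible vector lies in a given subspace of codimension $r\geq1$ with probability at most $q^{-r/7}$.
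\end{lemma}
\begin{IEEEproof}
Fix $Y$. By Theorem~\ref{th:levels}(ii), the forbidden subspaces that arise with this $Y$ form at most two chains. Their union is therefore covered by two subspaces of codimension greater than $17|Y|$.

For $Y=\emptyset$ these lie in two hyperplanes, which leave at least a fraction $(1-1/q)^2\geq4/9$ of the space. By Lemma~\ref{lem:order}, all nonempty $Y$ together exclude a fraction of at most
\[
\sum_{s\geq1}2\cdot13^3\cdot512^s\cdot3^{-17s}<\frac2{45}.
\]
At least $4/9-2/45=2/5$ remains. The probability in the second statement is thus at most $\frac52q^{-r}$. This is at most $q^{-r/7}$, since $q^{6r/7}\geq3^{6/7}>\frac52$.
\end{IEEEproof}

This is the step that fails for $q=2$. The next lemma shows that admissible vectors force progress from level to level. For a fixed $E\in\cE$ and $\ell\geq0$, write
\begin{align*}
n_\ell&=|\{a\in E:h(a)=\ell\}|,\\
\rho_\ell&=\rho(\{a\in E:h(a)\geq\ell\}).
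\end{align*}
Note that $\rho_\ell\leq\rho_{\ell+1}$.

\begin{lemma}\label{lem:progress}
If every vector is chosen admissible, then for all $E\in\cE$ and $\ell\geq0$,
\[
\rho_{\ell+2}-\rho_\ell\geq\min\{n_\ell,\ \rho_{\ell+2}/18\}.
\]
\end{lemma}
\begin{IEEEproof}
Let $T$ be the part of $E$ of level at least $\ell+2$, and let $Y_s$ consist of the first $s$ points of $E$ of level $\ell$. Let $\mu$ be the minimum in the statement. Suppose that $\rho(T\cup Y_s)=\rho_{\ell+2}-s$ for an integer $s<\mu$. Then $\rho(T\cup Y_s)>17s$, so $\spn{T\cup Y_s}$ is forbidden for the next point of $E$ of level $\ell$. The same identity therefore holds for $s+1$. By induction from $s=0$ it holds for $s=\lceil\mu\rceil$. Since $\rho_\ell\leq\rho(T\cup Y_s)$, the lemma follows.
\end{IEEEproof}

\subsection{Choice of the vectors}
Call $p\in E$ \emph{wasted in $E$} if $v_p\in\spn{E_{<p}}$. We limit the waste in each cluster by a potential argument in the manner of Erd\H{o}s and Selfridge~\cite{ES}. Define
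\[
N=m^b(m^b+1)^3,\qquad \eta=\prod_{r\geq1}\bigl(1-3^{-r/14}\bigr)>0,
\]
and
\[
\tau=14\log_q(N/\eta).
\]
Since $m\geq2$, we have $\tau\leq C_1\log_q m$ for an absolute constant $C_1$.

\begin{lemma}\label{lem:potential}
Admissible vectors can be chosen so that for every cluster $K$ and every $E\in\cE$,
\begin{equation}\label{eq:waste}
\sum_{\substack{p\in E\cap K\\ p\text{ wasted in }E}}\rho(E_{<p})\leq\tau .
\end{equation}
\end{lemma}
\begin{IEEEproof}
For a cluster $K$, let
\[
\cF_K=\{E_{\leq p}:E\in\cE,\ p\in E\cap K\}.
\]
The set $E_{<p}$ is a trace on the set of earlier points that share a member of $\cE$ with $p$. By Theorem~\ref{th:levels}(i) there are at most $m^b$ such points. So (F2) and Theorem~\ref{th:levels}(iii) give $|\cF_K|\leq N$.

Put $\sigma=q^{-1/14}$, and give each $F\in\cF_K$ a score $Z_F$, initially $1$. When $v_p$ is chosen for a point $p\in F\cap K$, let $r=\rho(F_{<p})$. If $r=0$, the score is unchanged. If $r\geq1$, multiply it by
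\[
\begin{cases}
\sigma^{-r}, & \text{if } v_p\in\spn{F_{<p}},\\
1-\sigma^r, & \text{otherwise.}
\end{cases}
\]
No other step changes $Z_F$. By Lemma~\ref{lem:admissible}, for a uniformly random admissible $v_p$ the expected multiplier is at most
\[
\sigma^{2r}\sigma^{-r}+1-\sigma^r=1 .
\]
So some admissible $v_p$ does not increase $\sum_{F\in\cF_K}Z_F$, where $K$ is the cluster of $p$. Choose such a vector at every step. At the end, every score is at most $N$.

Now let $E\in\cE$ meet $K$, and let $F=E_{\leq p}$ for the last point $p$ of $E\cap K$. Let $S$ be the sum in~\eqref{eq:waste}. The wasted points contribute the factor $\sigma^{-S}$ to $Z_F$. A point that is not wasted lowers the deficit, so each factor $1-\sigma^r$ occurs at most once. These factors have product at least $\eta$. Hence $\eta\,q^{S/14}\leq N$, which is~\eqref{eq:waste}.
\end{IEEEproof}

\subsection{Counting the wasted caches}
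Choose the vectors as in Lemma~\ref{lem:potential}. Let $E\in\cE$ satisfy $\rho(E)\geq1$. We show that at most $154\tau$ points are wasted in $E$, however many levels $E$ meets.

Let $u_\ell$ be the number of wasted points of level $\ell$. Each such point $p$ has $\rho(E_{<p})\geq\rho_\ell\geq1$. These points lie in at most four clusters, so~\eqref{eq:waste} gives
\begin{equation}\label{eq:level}
u_\ell\leq4\tau/\rho_\ell .
\end{equation}
We may assume that some point is wasted. Let $L$ be the highest level that contains one. Applying~\eqref{eq:waste} to that point gives $\rho_L\leq\tau$. By~\eqref{eq:level}, the levels $L$ and $L-1$ together contain at most $8\tau$ wasted points.

Call a level $\ell\leq L-2$ \emph{thin} if $n_\ell\leq\rho_{\ell+2}/18$, and \emph{thick} otherwise. For a thin level, Lemma~\ref{lem:progress} gives $u_\ell\leq n_\ell\leq\rho_{\ell+2}-\rho_\ell$. The thin levels therefore contain at most
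\[
\sum_{\ell=0}^{L-2}(\rho_{\ell+2}-\rho_\ell)\leq2\rho_L\leq2\tau
\]
wasted points.

For a thick level, Lemma~\ref{lem:progress} gives $\rho_\ell\leq\frac{17}{18}\rho_{\ell+2}$. List the thick levels of one parity from the lowest upwards. Along this list $\rho_\ell$ starts at $1$ or more, and grows by a factor of at least $18/17$ at each step. So the sum of $1/\rho_\ell$ over the list is at most $18$. By~\eqref{eq:level}, the thick levels of both parities contain at most $4\tau\cdot36=144\tau$ wasted points.

In total at most $154\tau$ points are wasted. Each of the other points raises the dimension by one. We have shown that every $E\in\cE$ either determines the file or satisfies
\begin{equation}\label{eq:final}
|E|-\dim\spn{E}\leq154\,C_1\log_q m .
\end{equation}

It remains to fix $C$. Take it so large that
\[
C\geq154\,C_1\bigl(1+\log_2(1+C)\bigr).
\]
Since $k\geq2$, we have $m\leq(1+C)k\leq k^{1+\log_2(1+C)}$. The right side of~\eqref{eq:final} is then at most $C\log_q k$. The left side is an integer, so it is at most $c$. This proves~\eqref{eq:main} for traces with at most $m$ points. In particular, every trace with exactly $m=k+c$ points determines the file. By (F1), so does every larger trace. This completes the proof of Theorem~\ref{th:main}.

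\begin{thebibliography}{99}

\bibitem{AH} K.~Appel and W.~Haken, \emph{Every Planar Map Is Four Colorable}, Contemp. Math., vol.~98. Amer. Math. Soc., 1989.

\bibitem{DP} G.~Dam\'asdi and D.~P\'alv\"olgyi, ``Realizing an $m$-uniform four-chromatic hypergraph with disks,'' \emph{Combinatorica}, vol.~42, 2022; arXiv:2011.12187.

\bibitem{AAG} E.~Altman, K.~Avrachenkov, and J.~Goseling, ``Coding for caches in the plane,'' arXiv:1309.0604, 2013.

\bibitem{NR} M.~Naor and R.~M. Roth, ``Optimal file sharing in distributed networks,'' \emph{SIAM J. Comput.}, vol.~24, pp.~158--183, 1995.

\bibitem{GHLS} M.~Gonen, I.~Haviv, M.~Langberg, and A.~Sprintson, ``Minimizing the alphabet size of erasure codes with restricted decoding sets,'' arXiv:2005.06947, 2020.

\bibitem{ACCLS} G.~Aloupis, J.~Cardinal, S.~Collette, S.~Langerman, and S.~Smorodinsky, ``Coloring geometric range spaces,'' \emph{Discrete Comput. Geom.}, vol.~41, pp.~348--362, 2009.

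\bibitem{PTT} J.~Pach, G.~Tardos, and G.~T\'oth, ``Indecomposable coverings,'' \emph{Canad. Math. Bull.}, vol.~52, pp.~451--463, 2009.

\bibitem{survey} G.~Dam\'asdi, B.~Keszegh, J.~Pach, D.~P\'alv\"olgyi, and G.~T\'oth, ``Coloring geometric hypergraphs: A survey,'' arXiv:2512.09509, 2025.

\bibitem{AKC} S.~Acharya, P.~V. Kumar, and V.~R. Cadambe, ``On existence of latency optimal uncoded storage schemes in geo-distributed data storage systems,'' arXiv:2405.06641, 2024.

\bibitem{PC} M.~Pathegama and V.~Cadambe, ``Latency-optimal geo-distributed storage over structured networks,'' arXiv:2609.05229, 2026.

\bibitem{NPW} J.~Nederlof, M.~Pilipczuk, and K.~W\c{e}grzycki, ``Bounding generalized coloring numbers of planar graphs using coin models,'' \emph{Electron. J. Combin.}, vol.~30, 2023.

\bibitem{Gon} D.~Gon\c{c}alves, ``Covering planar graphs with forests, one having bounded maximum degree,'' \emph{J. Combin. Theory Ser. B}, vol.~99, pp.~314--322, 2009.

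\bibitem{Gri} J.~H. Griesmer, ``A bound for error-correcting codes,'' \emph{IBM J. Res. Develop.}, vol.~4, pp.~532--542, 1960.

\bibitem{Mat} J.~Matou\v{s}ek, \emph{Lectures on Discrete Geometry}. Springer, 2002.

\bibitem{CS} K.~L. Clarkson and P.~W. Shor, ``Applications of random sampling in computational geometry, II,'' \emph{Discrete Comput. Geom.}, vol.~4, pp.~387--421, 1989.

\bibitem{Katz} L.~Katz, ``A new status index derived from sociometric analysis,'' \emph{Psychometrika}, vol.~18, pp.~39--43, 1953.

\bibitem{ADOV} N.~Alon, G.~Ding, B.~Oporowski, and D.~Vertigan, ``Partitioning into graphs with only small components,'' \emph{J. Combin. Theory Ser. B}, vol.~87, pp.~231--243, 2003.

\bibitem{RS} N.~Robertson and P.~D. Seymour, ``Graph minors. III. Planar tree-width,'' \emph{J. Combin. Theory Ser. B}, vol.~36, pp.~49--64, 1984.

\bibitem{Wood} D.~R. Wood, ``On tree-partition-width,'' \emph{European J. Combin.}, vol.~30, pp.~1245--1253, 2009; arXiv:math/0602507.

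\bibitem{ES} P.~Erd\H{o}s and J.~L. Selfridge, ``On a combinatorial game,'' \emph{J. Combin. Theory Ser. A}, vol.~14, pp.~298--301, 1973.

\end{thebibliography}

\end{document}
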